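\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Not}[Lem]{Notation}
\newtheorem{Ex}[Lem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\lspan}{span}

\begin{document}

\title{How Many Kernel Functions Does It Take to Learn an Ideal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
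\maketitle

\begin{abstract}
Kir\'aly, Kreuzer and Theran proposed to learn the equations of a variety in $n$-space as
combinations of a few polynomial kernel functions of degree $d$, in place of all
$\binom{n+d}{d}$ monomials. We determine how many kernel functions this takes. Let $\tau$ be the
rank of the kernel on the variety. With generic centres, the learnt equations generate the
vanishing ideal from an exact threshold on, which is $\tau+n+1$ for smooth varieties.
Well-conditioned equations cost more: $\tau+n\,e^{d+o(d)}$ centres suffice, and in high dimension
$n\,e^{d-o(d)}$ are necessary for every variety of small feature rank, however the centres and
coefficients are chosen. The whole trade-off between size and conditioning follows a Poisson law.
The lower bound rests on a dimension-free converse to hypercontractivity for polynomials with few
independent partial derivatives. Finally, a layered variant of the method is well conditioned at
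polynomial size, which separates it exponentially from all kernel expansions.
\end{abstract}

\section{Introduction}

In this paper, we determine the {\bf cost of describing a variety by kernel functions}. The Ideal
PCA algorithm (IPCA) of Kir\'aly, Kreuzer and Theran~\cite{KKT1} evaluates a polynomial kernel of
degree $d$ between the data and $D$ random points $y_j$, which we call centres. Each null vector
$c$ of this cross-kernel matrix gives an equation $\sum_j c_jk(\cdot,y_j)$ of the data manifold.
The central promise of~\cite{KKT1} is that $D$ can be about the rank $\tau$ of the kernel on the
data, far below the number $\binom{n+d}{d}$ of monomials. But the rank theorem proved there does
not show that the equations found describe the manifold: for $D=\tau$ there are none at all. In the
sequel~\cite{KKT2}, the ideal is recovered when the centres span the feature space of the ambient
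set. For affine space, this takes $\binom{n+d}{d}$ centres again.

The question has an algebraic and a numerical side. {\bf Algebraically, the promise holds.} The
null vectors generate the whole vanishing ideal if and only if $D\ge\tau+b$, where $b$ is an
explicit invariant of the singularities and equals $n+1$ in the smooth case
(Theorem~\ref{Thm:exact}). {\bf Numerically, the price is $n\,e^d$.} We measure a system of
equations by its efficiency. This is the fraction of the signal of a full orthonormal basis of
equations that it retains at the worst point. Up to factors polynomial in $d$, in the efficiency
and in $D$, and up to $\tau$ additional centres, the best efficiency attainable with $D$ centres is
\[
\Pr\bigl[\mathrm{Poisson}(\log(D/n))\ge d\,\bigr].
\]
Random centres attain this value (Theorem~\ref{Thm:upper}). Our main result is that, when
$n\ge d^2$ and $\tau\le\frac1{30}\binom{n+d}{d}$, \emph{no kernel expansion does better}
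(Theorems~\ref{Thm:lower} and~\ref{Thm:threshold}). The centres may depend on the variety and may
be arbitrarily close to each other, and the coefficients are unrestricted. The bound therefore
covers subsampling, whitening and optimization of the centres at once. The difficulty is that
nearby kernel functions can cancel, and we control this by an inequality for Gaussian moments which
sees only the number of independent partial derivatives (Theorem~\ref{Thm:reverse}).
{\bf Powering removes the exponential.} If the degree is raised one step at a time, as in the
algorithm AVICA of~\cite{KKT1}, but with fresh centres and a random mixing in each step, then a
size polynomial in $n$, $\tau$ and $d$ gives constant efficiency (Theorem~\ref{Thm:layers}).

\section{Generating Ideals with Few Centres}\label{Sec:exact}

\subsection{Kernels and Generative Features}

We work over $\C$, with $\langle x,y\rangle=\sum_i x_i\bar y_i$, and fix $d\ge2$. Logarithms are
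natural, and $C$ denotes absolute constants.

\begin{Not}
We write $\calF=\C[\mX]_{\le d}$ for the polynomials of degree at most $d$ in
$\mX=(X_1,\dots,X_n)$, and $m=\dim\calF=\binom{n+d}{d}$. The kernel is
$k(x,y)=(1+\langle x,y\rangle)^d$; the scale parameter of~\cite{KKT1} is absorbed in the
coordinates. The kernel functions $\phi(y)=k(\cdot,y)$ span $\calF$, and we give $\calF$ the scalar
product with $\langle f,\phi(y)\rangle=f(y)$.

Let $\calS\subset\C^n$ be an algebraic set with vanishing ideal $\calI$, and let
$\calI_{\le d}=\calI\cap\calF$. The \emph{interpolation space} is
$\calE=\lspan\{\phi(s):s\in\calS\}=\calI_{\le d}^\perp$. We put $\tau=\dim\calE$ and assume
$\tau<m$. The data are points of $\calS$ whose kernel functions span $\calE$. We keep $\tau$ of
them, $x_1,\dots,x_\tau$, which give a basis.
\end{Not}

A real data manifold is covered by taking for $\calS$ its Zariski closure in $\C^n$.

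\begin{Def}
For centres $Y=(y_1,\dots,y_D)$, the space of \emph{generative features} is
\[
\calG_Y=\calI\cap\lspan\{\phi(y_1),\dots,\phi(y_D)\}.
\]
\end{Def}

The function $\sum_jc_j\phi(y_j)$ lies in $\calG_Y$ exactly when $c$ is a null vector of the matrix
$(k(x_i,y_j))_{ij}$. So $\calG_Y$ is what IPCA finds from exact data. A property holds for
\emph{generic} $Y$ if it holds outside a proper algebraic subset of $(\C^n)^D$. It then holds
almost surely for centres drawn independently from a density on $\R^n$ or $\C^n$.

\subsection{The Exact Threshold}

\begin{Def}
For $x\in\C^n$ with maximal ideal $\fm_x$, let $\mu(x)=\dim\calI/\fm_x\calI$ be the minimal number
of generators of $\calI$ near $x$. Let $Z_j=\{x:\mu(x)=j\}$, and put
\[
b(\calI)=\max\{\,j+\dim Z_j\;:\;Z_j\ne\emptyset\,\}.
\]
\end{Def}

This is Forster's bound~\cite{Forster} for the number of generators of $\calI$. Outside $\calS$ we
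have $\mu=1$, and at a smooth point of $\calS$ the number $\mu$ is the codimension. Hence
$b(\calI)=n+1$ if $\calS$ is smooth.

\begin{Lem}\label{Lem:incidence}
Let $T$ be a nonempty constructible subset of the projective space of linear functionals on
$\calF$. For generic $Y$, some $[h]\in T$ satisfies $h(\phi(y_1))=\dots=h(\phi(y_D))=0$ if and only
if $D\le\dim T$.
\end{Lem}

\begin{proof}
Let $t=\dim T$. For $h\neq0$, the function $h(\phi(y))$ is a nonzero polynomial in $\bar y$. So the
pairs $([h],\bar Y)$ solving the $D$ equations form a constructible set of dimension at most
$t+D(n-1)$. If $D>t$, this is less than $Dn$, and a generic $Y$ admits no solution.

For the converse it suffices to take $D=t$. The $t$ linear equations have a solution in the
projective variety $\overline T$. By the first part, for generic $Y$ they have none in
$\overline T\setminus T$, which is empty or of dimension less than $t$.
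\end{proof}

\begin{Thm}\label{Thm:exact}
Let $\calI$ be generated in degree at most $d$, and let $y_1,\dots,y_D$ be generic.
\begin{description}
\item[(i)] If $D\ge\tau+b(\calI)$, then $\calG_Y$ generates $\calI$.
\item[(ii)] If $\calI$ is generated in degree at most $d-1$, the converse holds as well.
\end{description}
\end{Thm}

\begin{proof}
By Nakayama's lemma, $\calG_Y$ fails to generate $\calI$ if and only if, for some $x\in\C^n$, the
map $\calG_Y\to\calI/\fm_x\calI$ is not surjective. The map $\calI_{\le d}\to\calI/\fm_x\calI$ is
surjective, with kernel $U_x=\fm_x\calI\cap\calF$. So failure at $x$ means that a nonzero
functional on $\calI_{\le d}$ vanishes on $U_x$ and on $\calG_Y$. A functional on $\calI_{\le d}$
vanishes on $\calG_Y$ exactly when it has an extension to $\calF$ which vanishes on all
$\phi(y_j)$. Put
\[
\widetilde T=\{(x,[h])\;:\;h(U_x)=0,\ h(\calI_{\le d})\ne0\},
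\]
and let $T$ be its projection to the second factor. We have shown that $\calG_Y$ fails to generate
$\calI$ if and only if some $[h]\in T$ vanishes on all $\phi(y_j)$.

On the locally closed set $Z_j$, the spaces $\calI/\fm_x\calI$ form a vector bundle of rank
$j\ge1$. Hence the $U_x$ form a subbundle of $Z_j\times\calF$ of corank $\tau+j$. So
$\widetilde T$ is constructible, its fibres over $Z_j$ have dimension $\tau+j-1$, and
\[
\dim T\le\dim\widetilde T=\tau+b(\calI)-1 .
\]
Lemma~\ref{Lem:incidence} gives claim (i).

For claim (ii), let $(x,[h])\in\widetilde T$. Since $\calI_{\le d-1}$ maps onto
$\calI/\fm_x\calI$, it contains some $g$ with $h(g)\ne0$. For every such $g$, and for the $i$-th
coordinate $\xi$ of $x$, we have $(X_i-\xi)g\in U_x$, and so $\xi=h(X_ig)/h(g)$. Thus $[h]$
determines $x$. Therefore $\dim T=\dim\widetilde T$, and Lemma~\ref{Lem:incidence} applies again.
\end{proof}

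\begin{Ex}
A smooth curve of degree $\Delta$ has $\tau\le\Delta d+1$. If its ideal is generated in degree at
most $d$, then $\Delta d+n+2$ generic centres recover it. For the union of the $n$ coordinate axes
we have $\tau=nd+1$ and $\mu(0)=\binom n2$. For $n\ge4$ and $d\ge3$, the threshold is therefore
exactly $nd+1+\binom n2$.
\end{Ex}

\section{Learning Well-Conditioned Equations}\label{Sec:stable}

Generators of an ideal can be tiny at points far from the variety, and are then of little use in
the presence of errors. We now ask how many centres are needed to prevent this.

\subsection{The Efficiency of a System of Equations}

We pass to homogeneous coordinates through $x\mapsto(1,x)$. From now on, points and centres lie in
$\C^{n+1}$, the kernel is $k(x,y)=\langle x,y\rangle^d$, and $\calF$ consists of the forms of degree
$d$. Its norm is the Bombieri norm: monomials are orthogonal, and $\|x^\beta\|^2=\beta!/d!$. We
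write $G$ for a standard complex Gaussian vector, so $\E|G_i|^2=1$, and $z$ for a uniform point of
the unit sphere. For $h\in\calF$ we have
\begin{equation}\label{Eq:moments}
m\,\E|h(z)|^2=\|h\|^2,\qquad \E|h(G)|^2=d!\,\|h\|^2,\qquad \E|\nabla h(G)|^2=d\cdot d!\,\|h\|^2 .
\end{equation}
Let $P$ be the orthogonal projection onto $\calI_{\le d}$, and let
\[
\rho(x)=\|P\phi(x)\|^2=\operatorname{dist}(\phi(x),\calE)^2 .
\]
This is the reconstruction error of kernel PCA. It also equals $\sum_i|g_i(x)|^2$ for any
orthonormal basis $g_1,\dots,g_{m-\tau}$ of $\calI_{\le d}$.

\begin{Def}
A \emph{system of equations} for $\calS$ is a nonzero tuple $f=(f_1,\dots,f_r)$ of elements of
$\calI_{\le d}$, of any length. It \emph{uses $D$ centres} if all $f_i$ lie in the span of the same
$D$ kernel functions. Write $|f(x)|^2=\sum_i|f_i(x)|^2$ and $\|f\|^2=\sum_i\|f_i\|^2$. The
\emph{efficiency} $\eff(f)$ is the largest $\eta\ge0$ such that
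\[
\frac{|f(x)|^2}{\|f\|^2}\;\ge\;\eta\,\frac{\rho(x)}{m}\qquad\text{for all }x\in\C^{n+1}.
\]
\end{Def}

Averaging over the sphere gives $\eff(f)\le m/(m-\tau)$, with equality for an orthonormal basis of
$\calI_{\le d}$. So when $\tau\ll m$, the best possible efficiency is about $1$. An isotropic random
perturbation of $f$ of relative size $\delta$ has mean square $\delta^2\|f\|^2/m$ at a unit vector
$x$. Thus $\eff(f)\rho(x)/\delta^2$ is a guaranteed signal-to-noise ratio for testing whether
$x\in\calS$.

Near $\calS$, the defining inequality passes to first derivatives. It therefore also bounds the
normalized Jacobian of $f$ from below by that of the full basis. In particular, let $\calS$ be
smooth and let $\calI$ be generated in degree at most $d$. Then a system of positive efficiency has
no affine zeros outside $\calS$, and its differentials span each conormal space. So it generates
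$\calI$.

\begin{Not}
For $L>0$ we put
\[
\pi_d(L)=\Pr[\mathrm{Poisson}(L)\ge d]=\int_0^L\frac{t^{d-1}}{(d-1)!}\,e^{-t}\,dt ,
\]
and we put $\pi_d(L)=0$ for $L\le0$.
\end{Not}

\subsection{Random Centres and the Poisson Law}

Algorithm~\ref{Alg:flat} has two variants. The plain one is IPCA with centres from the complex
sphere, and uses $r$ centres. The anchored one also takes the data as centres, an option mentioned
in~\cite{KKT1,KKT2}, and uses $\tau+r$ centres.

\begin{algorithm}[h]
\caption{Equations from random centres.
\textit{Input:} data $x_1,\dots,x_\tau$, degree $d$, size $r$.
\textit{Output:} a system of equations $f$.}\label{Alg:flat}
\begin{algorithmic}[1]
\STATE Draw $z_1,\dots,z_r$ independently and uniformly from the unit sphere of $\C^{n+1}$.
\STATE Let $\kappa(x)=\sqrt{m/r}\,\bigl(k(x,z_1),\dots,k(x,z_r)\bigr)\in\C^r$.
\STATE \emph{Plain variant:} return $f=\Pi\kappa$, where $\Pi$ is the orthogonal projection of
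$\C^r$ onto $\{\kappa(x_1),\dots,\kappa(x_\tau)\}^\perp$.
\STATE \emph{Anchored variant:} return $f_j=P\kappa_j$ for $1\le j\le r$. This is $\kappa_j$ minus
its kernel interpolant at $x_1,\dots,x_\tau$.
\end{algorithmic}
\end{algorithm}

We need a standard uniform lower bound for sample means.

\begin{Lem}\label{Lem:sampling}
Let $\omega_1,\dots,\omega_r$ be independent copies of a random vector $\omega$. Let $a(p,\omega)$
and $a_0(p)$ be nonnegative real polynomials of degree at most $2d$ in $p\in\R^q$. For $p$ with
$a_0(p)>0$, put $W_p=a(p,\cdot)/a_0(p)$, and suppose that $\E\min(W_p(\omega),T)\ge\gamma>0$ for all
these $p$. If $\epsilon,\delta\in(0,1)$ and
\[
r\ge\frac{C\,T}{\epsilon^2\gamma}\Bigl(q\log d\,\log\frac{eT}{\gamma}+\log\frac1\delta\Bigr),
\]
then with probability at least $1-\delta$ we have
$\frac1r\sum_jW_p(\omega_j)\ge(1-\epsilon)\gamma$ for all these $p$.
\end{Lem}

\begin{proof}
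Consider the $[0,1]$-valued functions $\min(W_p,T)/T$. For fixed $\omega$ and $t<1$, such a
function exceeds $t$ exactly when $a(p,\omega)-tTa_0(p)>0$. This is one polynomial inequality of
degree at most $2d$ in $p$. Hence the class has pseudo-dimension $V\le Cq\log d$, by~\cite{GJ}.

Li, Long and Srinivasan~\cite{LLS} proved the following for $[0,1]$-valued classes of
pseudo-dimension $V$. If $r\ge C\epsilon^{-2}\nu^{-1}(V\log\frac1\nu+\log\frac1\delta)$, then with
probability at least $1-\delta$, the mean $u$ and the sample mean $\hat u$ of every member satisfy
$|u-\hat u|\le\frac\epsilon3(u+\hat u+\nu)$. Take $\nu=\gamma/(eT)$, so that $\nu\le u$. Then
$\hat u\ge(1-\epsilon)u\ge(1-\epsilon)\gamma/T$.
\end{proof}

\begin{Thm}\label{Thm:upper}
Let $L>0$ and $\epsilon,\delta\in(0,1)$. Put $q=n$ for the anchored variant of
Algorithm~\ref{Alg:flat}, and $q=n+\tau$ for the plain variant. If
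\[
r\ge C\epsilon^{-2}e^{L}\bigl((1+L)\,q\log d+\log(1/\delta)\bigr),
\]
then $\eff(f)\ge(1-\epsilon)\,\pi_d(L)$ with probability at least $1-\delta$.
\end{Thm}

\begin{proof}
We use the theorem of Lieb and Solovej~\cite{LS}: if $h\in\calF$ has norm $1$, $v$ is a unit
vector and $\Phi:[0,1]\to\R$ is concave, then
\[
\E\,\Phi(|h(z)|^2)\ge\E\,\Phi(|\langle z,v\rangle|^{2d}).
\]
The variable $\xi=|\langle G,v\rangle|^2$ is standard exponential. By polar decomposition,
$\xi^d/d!$ is distributed as $m|\langle z,v\rangle|^{2d}$ times an independent factor of mean $1$.
Let $T=L^d/d!$. The theorem just quoted and Jensen's inequality give, for every $h\ne0$,
\[
\E\min\Bigl(\frac{m|h(z)|^2}{\|h\|^2},T\Bigr)
\ge\E\min\bigl(m|\langle z,v\rangle|^{2d},T\bigr)
\ge\E\,\frac{\min(\xi,L)^d}{d!}=\pi_d(L).
\]
Moreover $\pi_d(L)\ge\Pr[\mathrm{Poisson}(L)=d]=e^{-L}T$. So Lemma~\ref{Lem:sampling} applies with
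$\gamma=\pi_d(L)$ and $T/\gamma\le e^L$.

In the anchored variant, we apply it to the forms $h=P\phi(x)$, which depend on $2(n+1)$ real
parameters. In the plain variant, we apply it to the forms $h\in\phi(x)+\calE$, which depend on
$2(n+1+\tau)$ real parameters. With probability at least $1-\delta$, all of these forms satisfy
\[
\frac mr\sum_j|h(z_j)|^2\ge(1-\epsilon)\pi_d(L)\|h\|^2\ge(1-\epsilon)\pi_d(L)\rho(x).
\]
In the anchored variant the left side is $|f(x)|^2$, since $P$ is self-adjoint. In the plain
variant, its minimum over $h\in\phi(x)+\calE$ is $|f(x)|^2$. In both cases
$\|f\|^2\le\|\kappa\|^2=m$, which proves the claim.
\end{proof}

\subsection{A Converse to Hypercontractivity}

The lower bound needs an estimate for kernel expansions which survives cancellation. We start with
a formula for spectral functions. For a function $g$, we write $g[\lambda,\lambda']$ for the
divided difference $(g(\lambda)-g(\lambda'))/(\lambda-\lambda')$, read as $g'(\lambda)$ if
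$\lambda=\lambda'$.

\begin{Lem}\label{Lem:trace}
Let $H(\zeta)$ be a square matrix depending holomorphically on $\zeta\in\C$. Let $\chi$ be a smooth
real function on a neighbourhood of $[0,\infty)$, and put $g(\lambda)=\lambda\chi'(\lambda)$. At a
given point, use singular bases in which $H=\operatorname{diag}(\sqrt{\lambda_j})$, and let
$B=\partial_\zeta H$. Then
\[
\partial_\zeta\bar\partial_\zeta\Tr\chi(HH^*)=\sum_{j,l}|B_{jl}|^2\,g[\lambda_j,\lambda_l].
\]
In particular, $\Tr(FF^*)^\alpha$ is plurisubharmonic for every matrix polynomial $F$ and every
$\alpha\in(0,1]$.
\end{Lem}

\begin{proof}
The derivatives $\partial$, $\bar\partial$ and $\partial\bar\partial$ of $HH^*$ are $BH^*$, $HB^*$
and $BB^*$. By the usual formula for the derivative of a matrix
function~\cite[Section~V.3]{Bhatia}, the left side equals
\[
\sum_{j,l}|B_{jl}|^2\bigl(\chi'(\lambda_j)+\lambda_l\,\chi'[\lambda_j,\lambda_l]\bigr),
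\]
and the bracket is $g[\lambda_j,\lambda_l]$. For the last claim, pad $F$ with zeros to make it
square, and restrict it to a complex line. Take $\chi(\lambda)=(\epsilon+\lambda)^\alpha$, for which
$g$ is increasing, and let $\epsilon\to0$.
\end{proof}

\begin{Thm}\label{Thm:reverse}
Let $F$ be a matrix of complex polynomials in any number of variables. Suppose that the columns of
$F$ and all their partial derivatives, of all orders, span a space of dimension $R$. Then, for
$0<\alpha\le1$,
\[
\E\,\Tr\bigl(F(G)F(G)^*\bigr)^\alpha\;\le\;R^{1-\alpha}\,
\bigl(\E\,\|F(\sqrt\alpha\,G)\|_\HS^2\bigr)^{\alpha}.
\]
\end{Thm}

For scalar $F$, the opposite inequality without the factor $R^{1-\alpha}$ is Janson's
hypercontractive inequality for holomorphic functions~\cite{Janson}. So that inequality is tight up
to a factor which depends neither on the dimension nor on the size of the coefficients.

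\begin{proof}
We may assume that $F$ is square and nonzero, of degree $q$. For $s\ge0$, form the block Hankel
matrix
\[
H=H_s(y)=\Bigl(\frac{s^{(|\beta|+|\beta'|)/2}}{\sqrt{\beta!\,\beta'!}}\;
\partial^{\beta+\beta'}F(y)\Bigr)_{|\beta|,|\beta'|\le q},
\qquad u(s,y)=\Tr(HH^*)^\alpha .
\]
The function $u$ is continuous and grows polynomially in $y$, and
$u(0,y)=\Tr(F(y)F(y)^*)^\alpha$. We will show that, for $s>0$,
\begin{equation}\label{Eq:heat}
0\le\Delta u\le\frac\alpha2\,\partial_su,\qquad\text{where }
\Delta=\sum_i\partial_{y_i}\bar\partial_{y_i}.
\end{equation}

\emph{Step 1: smoothness.} Let $s>0$. Up to invertible scalings of rows and columns, the columns of
$H$ are the Taylor coefficient vectors at $y$ of the derivatives of the columns of $F$. So $H$ has
constant rank $R$, and its nonzero singular values are locally bounded away from $0$. Locally we can
therefore write $u=\Tr\chi(HH^*)$, where $\chi$ is smooth, $\chi(0)=0$, and
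$\chi(\lambda)=\lambda^\alpha$ near the nonzero eigenvalues. In particular, $u$ is smooth for $s>0$.

\emph{Step 2: the Hankel structure.} Let $A_i$ be the block matrix whose block $(\beta,\beta+e_i)$
is $\sqrt{\beta_i+1}$ times the identity, for $|\beta|<q$, and whose other blocks vanish. Then
$\Lambda=\sum_iA_i^*A_i$ is diagonal with entries $|\beta|$. Put $B_i=\partial_{y_i}H$. Comparing
entries gives
\begin{equation}\label{Eq:hankel}
\sqrt s\,B_i=A_iH=HA_i^*,\qquad 2s\,\partial_sH=\Lambda H+H\Lambda .
\end{equation}
It follows that $H^*\Lambda H=s\sum_iB_i^*B_i$ and $H\Lambda H^*=s\sum_iB_iB_i^*$.

Pass to singular bases with $H=\operatorname{diag}(\sqrt{\lambda_j})$, and put
$c_{jl}=\sum_i|(B_i)_{jl}|^2$. By~\eqref{Eq:hankel}, each $B_i$ vanishes on the kernel of $H$ and
maps into the range of $H$. So $c_{jl}=0$ unless both $\lambda_j$ and $\lambda_l$ are positive, and
the sums below run over such pairs only.

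\emph{Step 3: the differential inequality.} From~\eqref{Eq:hankel} and
$H^*\chi'(HH^*)=\chi'(H^*H)H^*$, we get
\begin{align}
\partial_su&=\frac1s\Tr\bigl(\chi'(H^*H)\,H^*\Lambda H\bigr)
+\frac1s\Tr\bigl(\chi'(HH^*)\,H\Lambda H^*\bigr)\label{Eq:ds}\\
&=\alpha\sum_{j,l}c_{jl}\bigl(\lambda_l^{\alpha-1}+\lambda_j^{\alpha-1}\bigr).\notag
\end{align}
Lemma~\ref{Lem:trace} gives
\[
\Delta u=\alpha\sum_{j,l}c_{jl}\,\frac{\lambda_j^\alpha-\lambda_l^\alpha}{\lambda_j-\lambda_l}.
\]
The last quotient is the average of the positive convex function $\alpha\lambda^{\alpha-1}$ between
$\lambda_j$ and $\lambda_l$. It is therefore at most the mean of the two endpoint values, which is
$\frac\alpha2(\lambda_j^{\alpha-1}+\lambda_l^{\alpha-1})$. This proves~\eqref{Eq:heat}.

\emph{Step 4: heat flow.} The function
\[
U(t)=\E\,u\bigl(\alpha(1-t)/2,\ \sqrt t\,G\bigr)
\]
is continuous on $[0,1]$. The density $p_t$ of $\sqrt t\,G$ satisfies $\partial_tp_t=\Delta p_t$.
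Since $\|\Lambda\|\le q$, Equation~\eqref{Eq:ds} gives $0\le\partial_su\le2q\alpha u/s$. So
$\partial_su$ and $\Delta u$ grow polynomially in $y$, locally uniformly in $s>0$. We may thus
differentiate under the integral and move $\Delta$ from $p_t$ to $u$. This gives
$U'(t)=\E[\Delta u-\frac\alpha2\partial_su]\le0$ for $0<t<1$.

Hence $U(1)\le U(0)$, and $U(1)$ is the left side of the claim. As $H_{\alpha/2}(0)$ has rank $R$,
H\"older's inequality gives $U(0)\le R^{1-\alpha}\|H_{\alpha/2}(0)\|_\HS^{2\alpha}$. Finally, let
$G'$ be an independent copy of $G$. Taylor expansion and the orthogonality of monomials give
\[
\|H_s(0)\|_\HS^2=\E\|F(\sqrt s\,G+\sqrt s\,G')\|_\HS^2=\E\|F(\sqrt{2s}\,G)\|_\HS^2 .\qedhere
\]
\end{proof}

\subsection{No Choice of Centres Does Better}

We apply Theorem~\ref{Thm:reverse} to the Jacobian of a system with few centres. At a typical
point, it shows that the Jacobian is small outside a few directions. A random walk which avoids
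those directions then reaches points far from $\calS$ where all the equations are still small.

\begin{Thm}\label{Thm:lower}
Let $n\ge d^2$ and $\tau\le m/30$. Every system of equations $f$ for $\calS$ which uses $D$ centres
satisfies
\[
\eff(f)\;\le\;350\,d^{3/2}\;\pi_d\Bigl(\log\frac{6d^2D}{n}\Bigr).
\]
\end{Thm}

\begin{proof}
Normalize $\|f\|=1$, put $M=2d^2D/n$, and fix $\alpha\in(0,1]$. We first prove
\begin{equation}\label{Eq:alpha}
\eff(f)\le80\,d\,M^{1/\alpha-1}\alpha^{d-1}.
\end{equation}

\emph{Step 1: the Jacobian.} Let $J(x)$ be the Jacobian of $f$, with singular values
$\sigma_1\ge\sigma_2\ge\cdots$ (extended by zeros), and let $w(x)=\sum_i\sigma_i^{2\alpha}$. Let
$y_1,\dots,y_D$ be the centres. The gradients $\nabla f_i$ and all their derivatives lie in the span
of the $dD$ polynomial maps
\[
x\mapsto\langle x,y_j\rangle^a\,\bar y_j,\qquad 0\le a<d,\quad 1\le j\le D .
\]
Also, $J$ is homogeneous of degree $d-1$. So Theorem~\ref{Thm:reverse}, applied to $F=J^\top$, and
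\eqref{Eq:moments} give
\[
\E\,w(G)\le W:=(dD)^{1-\alpha}\bigl(\alpha^{d-1}\,d\cdot d!\bigr)^\alpha .
\]

Let $j_0=\lfloor n/d\rfloor$ and $\ell=n-j_0$. For each $x\in\C^{n+1}$, choose measurably an
orthogonal projection $\Pi(x)$ of rank $\ell$ which annihilates $x$ and the first $j_0$ right
singular vectors of $J(x)$. We have $\sigma_{j_0+1}^{2\alpha}\le w(x)/(j_0+1)\le d\,w(x)/n$. Hence,
whenever $w(x)\le2W$,
\begin{equation}\label{Eq:tail}
\|J(x)\Pi(x)\|_\HS^2\le\sum_{i>j_0}\sigma_i^2\le\sigma_{j_0+1}^{2-2\alpha}\,w(x)
\le\Bigl(\frac dn\Bigr)^{1/\alpha-1}(2W)^{1/\alpha}=\Theta,
\end{equation}
where $\Theta=2d\cdot d!\,M^{1/\alpha-1}\alpha^{d-1}$.

\emph{Step 2: the walk.} Let $Q$ be a large integer, and let $G^{(0)},G^{(1)},\dots$ be independent
copies of $G$. Define
\[
V_0=0,\qquad V_{i+1}=V_i+Q^{-1/2}\,\Pi(V_i)\,G^{(i)}\qquad(0\le i<Q).
\]
Each step is orthogonal to the current position. So $|V_Q|^2$ is the average of $Q$ independent
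Gamma variables of shape $\ell$, and it tends to $\ell$ in probability as $Q\to\infty$.

Let $v\ge0$ be any continuous plurisubharmonic function of polynomial growth. The functions
$v_t(x)=\E\,v(x+\sqrt t\,G)$ are plurisubharmonic too. Adding an independent, circularly symmetric
vector to the argument cannot decrease the expectation of such a function. This shows that
$v\le v_t$. For a fixed projection $\Pi$, the vectors $\Pi G$ and $(1-\Pi)G$ are independent, so it
also shows that
\[
\E\,v_t(x+Q^{-1/2}\Pi G)\le v_{t+1/Q}(x).
\]
Thus $v_{1-i/Q}(V_i)$ is a nonnegative supermartingale which starts at $\E\,v(G)$ and dominates
$v(V_i)$. Consequently, for all $i$ and all $a>0$,
\begin{equation}\label{Eq:dom}
\E\,v(V_i)\le\E\,v(G),\qquad \Pr\bigl[\max_iv(V_i)>a\bigr]\le\E\,v(G)/a .
\end{equation}
By Lemma~\ref{Lem:trace}, this applies to $v=w$. Let $\Omega_i$ be the event that $w(V_j)\le2W$ for
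all $j<i$. Then $\Pr[\Omega_Q]\ge1/2$.

\emph{Step 3: the equations stay small.} Homogeneous polynomials of different degrees in $G$ are
orthogonal. So Taylor expansion gives
\[
\E\,|f(x+Q^{-1/2}\Pi G)|^2=|f(x)|^2+Q^{-1}\|J(x)\Pi\|_\HS^2+O\bigl(Q^{-2}(1+|x|^2)^d\bigr),
\]
with a constant independent of $x$, $\Pi$ and $Q$. By~\eqref{Eq:dom}, the moments
$\E(1+|V_i|^2)^d$ are bounded independently of $i$ and $Q$. The event $\Omega_{i+1}$ is contained in
$\Omega_i$ and is determined by $V_0,\dots,V_i$, and on it~\eqref{Eq:tail} holds at $x=V_i$.
Therefore
\[
\E\bigl[|f(V_{i+1})|^2\mathbf 1_{\Omega_{i+1}}\bigr]\le
\E\bigl[|f(V_i)|^2\mathbf 1_{\Omega_i}\bigr]+\Theta/Q+O(Q^{-2}).
\]
Since $f(0)=0$, summation gives $\E[|f(V_Q)|^2\mathbf 1_{\Omega_Q}]\le\Theta+O(1/Q)$.

\emph{Step 4: the reconstruction error is large.} Let $h_1,\dots,h_\tau$ be an orthonormal basis of
$\calE$, and let $v=\sum_j|h_j|^2$. Then $\rho(x)=|x|^{2d}-v(x)$. By~\eqref{Eq:dom}
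and~\eqref{Eq:moments}, we have $\E\,v(V_Q)\le\tau\,d!$. So
\[
\liminf_{Q\to\infty}\E\bigl[\rho(V_Q)\mathbf 1_{\Omega_Q}\bigr]\ge\tfrac12\ell^d-\tau\,d! .
\]
Now $\ell^d\ge n^d(1-1/d)^d\ge n^d/4$. Since $n\ge d^2$, we also have
\[
d!\,m=(n+1)\cdots(n+d)\le n^de^{d(d+1)/(2n)}\le e^{3/4}n^d .
\]
Hence $\frac12\ell^d-\tau\,d!\ge d!\,m\,(e^{-3/4}/8-1/30)\ge d!\,m/40$.

By definition, $|f|^2\ge\eff(f)\rho/m$ everywhere. Together with Step~3, this gives
$\eff(f)\,d!/40\le\Theta$, which is~\eqref{Eq:alpha}.

\emph{Step 5: the choice of $\alpha$.} If $M\le1$, letting $\alpha\to0$ gives $\eff(f)=0$.
Otherwise, put $L=\min(\log M,\,d-1)$ and $\alpha=L/(d-1)$. Using $j!\le e\sqrt j\,(j/e)^j$ for
$j=d-1$, we find
\[
M^{1/\alpha-1}\alpha^{d-1}=e^{-L}\Bigl(\frac{eL}{d-1}\Bigr)^{d-1}
\le e\sqrt d\;\Pr[\mathrm{Poisson}(L)=d-1].
\]
Adding an independent Poisson variable of mean $1$ shows that the last probability is at most
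$\pi_d(L+1)/(1-e^{-1})$. The claim follows, since $L+1\le\log(6d^2D/n)$ and
$80e/(1-e^{-1})<350$.
\end{proof}

Theorems~\ref{Thm:upper} and~\ref{Thm:lower} together give the Poisson law stated in the
introduction. In particular, they locate the threshold for constant efficiency.

\begin{Thm}\label{Thm:threshold}
Let $n\ge d^2$ and $\tau\le m/30$. Let $D^*$ be the least number of centres used by a system of
equations for $\calS$ of efficiency at least $1/2$. Then
\[
n\,e^{\,d-C\sqrt{d\log d}}\;\le\;D^*\;\le\;\tau+n\,e^{\,d+C\sqrt d}.
\]
\end{Thm}

\begin{proof}
The function $\pi_d$ is the distribution function of a sum of $d$ independent standard exponential
variables. Chebyshev's inequality gives $\pi_d(d+2\sqrt d)\ge3/4$. So the upper bound follows from
the anchored case of Theorem~\ref{Thm:upper}, with $\epsilon=1/3$ and $\delta=1/2$.

Chernoff's bound gives $\pi_d(d-a)\le e^{-a^2/(2d)}$ for $a\ge0$. By Theorem~\ref{Thm:lower}, it
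follows that $\log(6d^2D^*/n)\ge d-\sqrt{2d\log(700\,d^{3/2})}$.
\end{proof}

The term $\tau$ cannot be added to the lower bound in general. Indeed, if $\calS$ is a linear
space, then $P\phi(z)$ is a difference of two kernel functions. The anchored variant then uses only
$2r$ centres, whatever the value of $\tau$.

\subsection{Powering Removes the Exponential}

Theorem~\ref{Thm:lower} concerns linear combinations of kernel functions. The algorithm AVICA
of~\cite{KKT1} has another shape: it alternates linear maps with entrywise products by a
cross-kernel matrix of degree one. Algorithm~\ref{Alg:layers} keeps this shape, but draws new
centres and a new linear map in each degree. Its features form a sequential tensor sketch in the
spirit of~\cite{Ahle}.

\begin{algorithm}[h]
\caption{Equations by powering and mixing.
\textit{Input:} data $x_1,\dots,x_\tau$, degree $d$, width $r$.
\textit{Output:} a system of equations $f$.}\label{Alg:layers}
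\begin{algorithmic}[1]
\STATE Let $\psi_0(x)=1\in\C$.
\FOR{$i=1,\dots,d$}
\STATE Draw matrices $\Gamma_i$ and $Y_i$ with $r$ rows and independent standard complex Gaussian
entries.
\STATE Let $\psi_i(x)\in\C^r$ be the entrywise product of $r^{-1/2}\,\Gamma_i\psi_{i-1}(x)$ and
$Y_ix$.
\ENDFOR
\STATE Return $f=\Pi\psi_d$, where $\Pi$ is the orthogonal projection onto
$\{\psi_d(x_1),\dots,\psi_d(x_\tau)\}^\perp$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{Thm:layers}
If $r\ge C(n+\tau)\,d^3\log^2d$, then Algorithm~\ref{Alg:layers} returns a system with
$\eff(f)\ge1/2$ with probability at least $9/10$. The system can be evaluated at a point with
$O(dr^2)$ arithmetic operations.
\end{Thm}

\begin{proof}
The operation count is clear. We have $\psi_d(x)=S_d\cdots S_1\,x^{\otimes d}$. Here the linear map
$S_i$ contracts the output index of the previous layer and the $i$-th tensor factor with
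$r^{-1/2}\,\omega\otimes y$, for each of the $r$ pairs $(\omega,y)$ of corresponding rows of
$\Gamma_i$ and $Y_i$.

For a fixed tensor $v\ne0$, the ratio $|S_iv|^2/|v|^2$ is the average of $r$ independent copies of
$W=|v(\omega,y)|^2/|v|^2$, where $v(\omega,y)$ denotes the contraction. We have $\E W=1$. Applying
the bound $\E|BG|^4\le2\|B\|_\HS^4$ once to $\omega$ and once to $y$ gives $\E W^2\le4$. Since
$W-\min(W,T)\le W^2/(4T)$, it follows that $\E\min(W,T)\ge1-1/T$.

Condition on $S_1,\dots,S_{i-1}$, and consider the tensors
\[
v=S_{i-1}\cdots S_1\Bigl(x^{\otimes d}-\sum_{j\le\tau}c_j\,x_j^{\otimes d}\Bigr),
\qquad x\in\C^{n+1},\ c\in\C^\tau .
\]
Apply Lemma~\ref{Lem:sampling} with $T=8d$, $\epsilon=1/(8d)$ and $\delta=1/(20d)$. Except with
probability $1/(20d)$, we get $|S_iv|^2\ge(1-\frac1{8d})^2|v|^2$ for all these $v$. The tensor in
parentheses has squared norm at least $\rho(x)$, because $x\mapsto x^{\otimes d}$ is a feature map
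for $k$. Multiply over the $d$ layers and minimize over $c$. With probability at least $19/20$, we
obtain $|f(x)|^2\ge\frac34\rho(x)$ for all $x$.

It remains to bound $\|f\|^2\le\|\psi_d\|^2$. Let $t_1,\dots,t_m$ be an orthonormal basis of the
symmetric tensors. Then $\|\psi_d\|^2=\sum_j|S_d\cdots S_1t_j|^2$. Regard $(t_1,\dots,t_m)$ as a
single tensor of squared norm $m$. Each layer multiplies its squared norm by a factor of conditional
mean $1$ and conditional second moment at most $1+3/r$. So $\|\psi_d\|^2/m$ has mean $1$ and
variance at most $(1+3/r)^d-1\le1/80$. By Chebyshev's inequality, $\|f\|^2\le\frac32m$ with
probability at least $19/20$. The two bounds give $\eff(f)\ge1/2$.
\end{proof}

\begin{Ex}
Let $n=d^2$ with $d$ large, and let $\calS$ be any curve of degree at most $n^2$. Then
Algorithm~\ref{Alg:layers} finds equations of efficiency $1/2$ whose size is polynomial in $d$. By
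Theorem~\ref{Thm:threshold}, the shortest kernel expansion of the same efficiency has
$e^{d+o(d)}$ centres.
\end{Ex}

\section{Discussion}

\subsection{Where the Number $e$ Comes From}

The following picture is informal. For a Gaussian centre $y$ and a unit vector $x$, the variable
$\xi=|\langle x,y\rangle|^2$ is exponential. The mean of $|k(x,y)|^2=\xi^d$ comes from the values
$\xi\approx d$, which occur for a fraction of about $e^{-d}$ of the centres. A point $x$ has $n$
degrees of freedom, and can use them to avoid about $n$ large values. So $n\,e^d$ centres are needed
before large values become unavoidable. This picture treats the kernel functions as orthogonal.
Theorem~\ref{Thm:reverse} shows that cancellation between them cannot improve the outcome.

\subsection{Related Work}

{\bf Learning vanishing ideals} from inexact data was developed in~\cite{AVI,VCA}, and statistical
rates under Gaussian noise are proved in~\cite{GMSS}. The reconstruction error $\rho$ has been used
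for novelty detection~\cite{Hoffmann}. It can be computed from the data alone, but it is a sum of
squared moduli and does not itself supply generators. The rank of kernels on varieties is studied
in~\cite{AP}. Cross-kernels, IPCA and AVICA are due to~\cite{KKT1,KKT2}. To our knowledge, no
threshold on the number of centres was known, either for generating the ideal or for doing so
stably. The number $b(\calI)$ is Forster's~\cite{Forster}, and the dimension count in
Lemma~\ref{Lem:incidence} is classical; see~\cite{GGU} for a similar count for structured linear
measurements. Normalizing a system by its Bombieri norm follows Shub and Smale~\cite{SS}.

{\bf Random features and sketches} for polynomial kernels go back to~\cite{KK}, and complex features
are studied in~\cite{WKF}. Ahle et al.~\cite{Ahle} obtained sketches of size polynomial in the
degree by combining tensor factors two at a time. Theorem~\ref{Thm:layers} adapts their idea so that
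it holds at all points at once. Exponential dependence on the degree is known for sketches with
independent random product rows~\cite{Ahle}, and for algorithms whose product queries are well
conditioned~\cite{MSW}. Theorem~\ref{Thm:lower} assumes neither randomness nor conditioning of the
centres, and it identifies the base of the exponential, the factor $n$ and the whole trade-off.
Bounding heavy-tailed sample means from below by truncation is a standard
device~\cite{KM,Oliveira}. The sharp input for it here is the inequality of~\cite{LS}.

{\bf Hankel forms on Fock space} were studied by Janson, Peetre and Rochberg~\cite{JPR} and by
Wallst\'en~\cite{Wallsten}. They showed that the Schatten norms of such a form are equivalent to the
Gaussian $L^p$ norms of its symbol. The proof of Theorem~\ref{Thm:reverse} gives one direction of
this equivalence for $p\le2$, with constant one, in every dimension and for matrix symbols. We have
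not seen this form elsewhere, and the independence of the dimension is essential here. Bounding the
length of a sum of powers through its partial derivatives is the classical catalecticant method,
see~\cite{NW}. {\bf Walks which avoid a few bad directions} were used by Lovett and Meka~\cite{LM}
in discrepancy theory and by Subag~\cite{Subag} for spin glasses. The walk in
Theorem~\ref{Thm:lower} borrows this idea.

\subsection{Conclusion and Outlook}

Kernel expansions do replace the $\binom{n+d}{d}$ monomials by a number of terms linear in $n$ and
$\tau$. For exact generators of a smooth variety, the overhead over $\tau$ is $n+1$. For
well-conditioned equations it is $n\,e^{d+o(d)}$, and random centres are essentially optimal.
Polynomial dependence on the degree requires a different representation, and layers provide one.

Our lower bound tests the equations at complex points, as is natural for ideals, and it assumes
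$n\ge d^2$. We do not know the sharp law when only real points are tested, or when $n$ is comparable
to $d$. We have also assumed exact data, and leave open the combination of these bounds with
statistical estimates of the interpolation space.

\end{document}
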